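# How many secret experts does an MLP need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Boix-Adsera (2025) proposed that dense MLP layers can be distilled into sparse Mixtures of Experts (MoEs) because their inputs are sparse in a dictionary. He proved that, when each input combines $k$ out of $m$ nearly orthogonal features, $m$ small experts suffice for linear maps and for polynomials with low-rank feature interactions. We study how far this extends to MLPs. We take the worst case over input distributions, with $k$ fixed and $m\ge d$ polynomial in the dimension $d\to\infty$.

For 1-Lipschitz ReLU MLPs we find the exact answer. With $m^\beta$ total neurons, for non-integer $1<\beta<k$, the minimax squared error tends to $1-\lfloor\beta\rfloor/k$. A lookup table with one active neuron attains this error, and $d^{0.99}$ active neurons with an arbitrary router do no better. The lower bound holds even for MLPs of width at most $d$, provided the summed squared norms of the experts' contributions stay bounded.

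Small weights change the answer. If the two weight matrices have bounded spectral norms, then $m^{O(\sqrt k\log k)}$ experts with an unrestricted hard gate reach any fixed accuracy. Over Lipschitz activations, an exponent $o(k)$ is possible whenever the product of the norms is $o(\sqrt k)$. At product $3\sqrt k$ it can be impossible, again for experts with bounded contributions.

## 1 Introduction

The activations of language models are approximately sparse in a dictionary of features [Bri23]. Boix-Adsera [BA25] used this observation to motivate the *secret MoE hypothesis*: the dense MLP layers of a trained transformer are close to sparse MoE layers. His distillation experiments support the hypothesis, and his theorems suggest a mechanism. On Gaussian inputs, a sparse MoE cannot approximate even the identity. On inputs that are $k$-sparse in a nearly orthogonal dictionary of size $m$, every linear map is approximated by $m$ single-neuron experts, of which $k$ are active. A similar statement holds for polynomials with low-rank feature interactions.

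These theorems do not cover a ReLU layer. For such a layer one can always tabulate the output on every support, at the cost of about $m^k$ experts. This leaves a wide gap.

> *Between one expert per feature and one expert per support, how many experts does dictionary sparsity actually guarantee to be enough?*

**Our contributions.** We answer this question for worst-case input distributions, with $k$ fixed, $d\to\infty$ and $d\le m\le\mathrm{poly}(d)$. The error bound of [BA25] for linear maps is normalized by the operator norm. For an MLP, this normalization can mean either the Lipschitz constant or the product of the weight norms. The two choices give different answers.

1. **For Lipschitz MLPs, table lookup is optimal.** Looking up the $s$ strongest features takes $O(m^s)$ experts and has squared error about $1-s/k$. We construct a distribution and a 1-Lipschitz ReLU MLP on which no MoE improves on this error unless it has nearly $m^{s+1}$ total neurons or nearly $d$ active neurons. In particular, one expert per feature only guarantees error $1-1/k$, where the zero function guarantees error 1.

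   If the MLP may be wide, this bound needs no assumption on the MoE's router or weights. For an MLP of width at most $d$, we assume that the experts do not produce large outputs that cancel. That assumption is also unnecessary in the format of [BA25], with $m$ experts and $k$ active, when $m=d$ and the experts have width at most $d^{s/k}/\log^6 d$.

2. **For MLPs with small weights, the exponent drops to about $\sqrt k$.** Consider a layer $A\sigma(Bx)$ with a Lipschitz activation and $\|A\|\|B\|=O(1)$. It is approximated to any fixed accuracy by $m^{O(\sqrt k\log k)}$ experts with an unrestricted hard gate. The number of active experts is independent of $d$, $m$ and the layer's width, and no low-rank assumption is needed. The exponent remains $o(k)$ for $\|A\|\|B\|=o(\sqrt k)$. An example with sine activation shows that this threshold is sharp, under the same restriction on cancellation.

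Section 2 fixes notation. Sections 3 and 4 present the two results. Section 5 discusses what remains open, and Section 6 reviews related work. The appendices contain the full proofs.

## 2 Preliminaries

### 2.1 MLP and MoE architectures

Vector norms are Euclidean, and matrix norms are spectral. The *teacher* is an MLP $f^*(x)=A\sigma(Bx)$, whose width is the number of rows of $B$. As in [BA25] it has no biases, so a ReLU teacher is positively homogeneous. Lipschitz constants are taken over all of $\mathbb R^d$.

The *student* is an $(M,K)$-MoE with expert width $w$:
$$f_{\rm MoE}(x)=\sum_{j=1}^M g_j(x)f_j(x),\qquad \|g(x)\|_0\le K\le M,$$
where each $f_j$ is an MLP of width $w$. It has $T=Mw$ **total neurons** and $W=Kw$ **active neurons**. A gate is *hard* if it averages the active experts uniformly. A *linear router* activates the experts with the $K$ largest scores $\langle r_j,x\rangle$. The *error* under a distribution $D$ is $\mathbb E_{x\sim D}\|f^*(x)-f_{\rm MoE}(x)\|^2$.

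Our lower bounds use only that each expert takes values in a fixed subspace of dimension at most $w$. They therefore allow any activation, biases, shared experts (counted as active), and any real-valued gate.

**Definition 2.1 (Energy).** The energy of a student is $\mathcal E=\mathbb E_{x\sim D}\sum_j\|g_j(x)f_j(x)\|^2$.

If the gate is a probability vector and the experts' outputs have norm at most $R$, then $\mathcal E\le R^2$. The student for $x\mapsto Ax$ in [BA25, Theorem 3.6] has energy at most $(1+\gamma)\|A\|^2$, with $\gamma$ as below.

### 2.2 Dictionary-sparse inputs

The next definition collects the assumptions of [BA25, Theorem 3.6].

**Definition 2.2.** Let $0\le\gamma\le1/2$. A distribution on the unit ball is *$(m,k,\gamma)$-admissible* if there is a dictionary of at most $m$ unit vectors such that:

- every point of the support lies in the span of $k$ dictionary vectors;
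- the Gram matrix of any $k$ distinct dictionary vectors has its nonzero eigenvalues in $[1-\gamma,1+\gamma]$.

Taking minimum-norm coefficients, every such input can be written as
$$x=\sum_{i=1}^k c_iv_{j_i},\qquad \|c\|^2\le\frac1{1-\gamma}.\tag{1}$$

In the lower bounds and Corollary 3.4, we let $d\to\infty$ with $d\le m\le d^{C_0}$. The parameters $k,s,\delta,C_0$ are fixed, and constants may depend on them. The constants in Theorem 4.1 and its proof are universal.

## 3 For Lipschitz MLPs, the best mixture of experts is a lookup table

### 3.1 One active neuron achieves error $1-s/k$

**Proposition 3.1 (Table lookup).** Let $D$ be $(m,k,\gamma)$-admissible and let $f^*$ be a 1-Lipschitz ReLU MLP. Let $1\le s\le k$ and $0<\eta<1$. There is a linearly routed $(M,1)$-MoE with $M\le(3m/\eta)^s$ single-neuron ReLU experts, energy at most 1, and error at most
$$\frac{1+\gamma}{1-\gamma}\Big(1-\frac sk\Big)+\eta^2 .$$

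*Proof.* For each set of $s$ dictionary vectors, take an $\eta$-net of the unit sphere of its span, of size at most $(3/\eta)^s$. Each net point $r$ is a routing vector, and its expert is
$$f^*(r)\,\mathrm{ReLU}(\langle r,x\rangle)=f^*(\langle r,x\rangle_+\,r).$$
This output has norm at most 1. Its squared distance from $f^*(x)$ is at most $\|x\|^2-\langle r,x\rangle_+^2$, and the router minimizes this quantity.

Let $y$ be the projection of $x$ onto the span of the $s$ features with the largest $|c_i|$ in (1). Then $\|x-y\|^2\le(1+\gamma)(1-s/k)\|c\|^2$. Some net point in that span has $\langle r,x\rangle=\langle r,y\rangle\ge(1-\eta^2/2)\|y\|$. Hence the error at $x$ is at most $\|x-y\|^2+\eta^2$. ∎

### 3.2 Many active neurons do no better

The lookup table discards most of the input and never combines experts. Nevertheless, its error is optimal.

**Theorem 3.2 (Lower bound for narrow teachers).** Fix integers $1\le s<k$ and $0<\delta<1$. For all large $d$, there are an $(m,k,\gamma)$-admissible distribution $D$ with $\gamma=O(\sqrt{\log d/d})$ and a 1-Lipschitz ReLU MLP $f^*:\mathbb R^d\to\mathbb R^d$ of width at most $d$ such that the following hold.

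**(a)** Every MoE has error at least
$$1-\frac sk-\delta-C\sqrt{\mathcal E\Big(\frac{T}{m^{s+1}}+\frac{W\log^4d}{d}\Big)}.$$

**(b)** Whatever its energy, an MoE has error at least $1-s/k-\delta$ if
$$W\le\frac d{\log^6d}\qquad\text{and}\qquad\Big(\frac{T\log^6d}{d}\Big)^K\le\frac{m^{s+1}}d.$$

*Proof sketch.* The full proof is in Appendices A–C.

We take the supports to be the roughly $m^{s+1}$ words of a Reed–Solomon code. Two inputs then share at most $s$ features, so their inner product is at most about $s/k$. A 1-Lipschitz map can send such inputs to orthogonal vectors of squared length $1-s/k$.

The difficulty is that a network with $O(d^2)$ weights cannot store an arbitrary output for each codeword. We therefore split $\mathbb R^d$ into blocks of constant size, and let each block record a random linear hash of each feature. Since the code is linear, each block sees a word of a *constant-size* code with the same distance. One fixed 1-Lipschitz network makes these short words nearly orthogonal, and the teacher applies it to every block.

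In a Fourier basis, the teacher's outputs are then nearly the columns of a stack of subsampled Hadamard matrices. The restricted isometry property shows that no low-dimensional subspace captures many of these columns. This limits the contribution of every expert, however the router assigns inputs to it. ∎

For wide teachers, the energy can be removed altogether.

**Theorem 3.3 (Lower bound for wide teachers).** For the same distribution $D$, there is a 1-Lipschitz ReLU MLP $f^*:\mathbb R^d\to\mathbb R^d$, of unrestricted width, on which every MoE has error at least
$$1-\frac sk-\delta-C\log d\,\Big(\frac T{m^{s+1}}+\frac Wd\Big).$$

**Corollary 3.4 (The minimax error).** Fix a non-integer $\beta\in(1,k)$. Consider the worst case, over $(m,k,d^{-1/3})$-admissible distributions and 1-Lipschitz ReLU MLPs $\mathbb R^d\to\mathbb R^d$, of the best error of an MoE with $T\le m^\beta$ and $W\le d^{0.99}$. As $d\to\infty$, this error tends to
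$$1-\frac{\lfloor\beta\rfloor}k.$$
The limit is the same if teachers have width at most $d$ and students have energy at most any fixed $\mathcal E_0\ge1$.

*Proof.* Apply Proposition 3.1 and Theorem 3.3 or 3.2(a), with $s=\lfloor\beta\rfloor$. Then let $\eta,\delta\to0$. ∎

**Remark 3.5 (One expert per feature).** Take $m=M=d$, $K=k$ and $s=1$ in Theorem 3.2(b). Every $(m,k)$-MoE with expert width at most $d^{1/k}/\log^6d$ then has error at least $1-1/k-\delta$, for any gate and any weights. On the same inputs, [BA25, Theorem 3.6] approximates every 1-Lipschitz linear map with error $o(1)$, using experts of width one.

**Remark 3.6 (Fraction of variance unexplained).** Both hard teachers have $\mathbb E\|f^*(x)\|^2\le1-s/k+\delta$. The students in these lower bounds therefore do essentially no better than outputting zero. The features themselves are easy to read: the $k$ largest inner products of an input with the dictionary identify its support.

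## 4 Small weights give a square-root saving

The teacher of Theorem 3.2 is 1-Lipschitz because of cancellations between its neurons. Its weight norms are independent of $d$, but may be large in terms of $k$. When the weights themselves are small, combining experts helps on every admissible distribution.

**Theorem 4.1 (Upper bound for small weights).** Let $f^*(x)=A\sigma(Bx)$ have any width, where $\sigma$ is 1-Lipschitz and $\sigma(0)=0$. Put $L=\|A\|\|B\|$. Let $D$ be $(m,k,\gamma)$-admissible with $k\ge2$, let $0<\epsilon\le1$, and set
$$s=\min\Big\{k,\ \big\lceil C\sqrt k\,(\epsilon^{-1}+\log k)\big\rceil\Big\}.$$
There is a hard-gated $(M,K)$-MoE with constant experts and
$$M\le(26\,mk^{3/2}/\epsilon)^s,\qquad K\le(k+1)^s,\qquad\mathcal E\le k\,8^{k+1}L^2,$$
such that $\|f^*(x)-f_{\rm MoE}(x)\|\le\epsilon L$ on the support of $D$.

A constant expert is a single neuron with constant activation, as in [BR25]. As in the positive results of [BA25], the gate is not required to be a linear router.

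*Proof sketch.* The full proof is in Appendix D. Each teacher neuron computes $\sigma(z_1+\dots+z_k)$, where $z_i$ is the contribution of the $i$th active feature. A quantum algorithm can estimate this sum to within $\epsilon\|z\|$ with about $\sqrt k/\epsilon$ queries [KO23]. By the polynomial method, the neuron is then close to a sum of functions that each involve only $s$ features. We collect these functions across neurons, giving one expert for each tuple of at most $s$ features and rounded coefficients. The errors add up correctly because the sum of $\|z\|^2$ over all neurons is at most $2\|B\|^2$. The resulting MoE is classical. ∎

For fixed $L$ and $\epsilon$, the exponent is $O(\sqrt k\log k)$. For $1\le L=o(\sqrt k)$, the choice $\epsilon=(L\sqrt k)^{-1/2}$ gives error $o(1)$ and exponent $o(k)$ as $k\to\infty$. This range of $L$ cannot be extended.

**Theorem 4.2 (The threshold $\sqrt k$ is sharp).** Fix an odd $k\ge3$. For all large $d$, there are an $(m,k,O(\sqrt{\log d/d}))$-admissible distribution and a width-$d$ teacher $f^*(x)=A\sin(Bx)$ with $\|A\|\|B\|\le3\sqrt k$ and $\|f^*(x)\|=1$ on the support, such that every MoE has error at least
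$$1-C\sqrt{\mathcal E\Big(\frac T{m^k}+\frac{W\log^4d}d\Big)}.$$
Moreover, every $(m,k)$-MoE with $w\le d^{1-1/k}/\log^6d$ has error at least $1-o(1)$, whatever its energy.

The proof is in Appendix C.3.

**Remark 4.3 (Theorem 4.1 does not extend to arbitrary depth).** Deep ReLU networks with biases, all of whose weight matrices have norm at most 1, approximate every 1-Lipschitz map uniformly on compact sets [Gou26, MFS26]. In Appendix C.1 we may take the block map $h$ to be such a network and apply $x_\ell\mapsto N^{-1/2}h(N^{1/2}x_\ell)$ to each block. This rescales only the biases. Hence the bounds of Theorem 3.2 also hold for a teacher whose weight matrices all have norm at most 1 and whose depth is independent of $d$.

## 5 Discussion

### 5.1 What an explanation of secret experts must use

Our examples are constructed, and their constants depend poorly on $k$. They do not contradict the experiments of [BA25]. They show that exact sparsity, near-orthogonality, linear width and a Lipschitz bound are together insufficient to explain those experiments. An explanation must use something more, such as which features occur together or how the weights are organized. Theorem 4.1 shows that a bound on the weights already rules out the worst case.

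### 5.2 What remains open

For narrow teachers, we have not removed the energy assumption outside the range of Theorem 3.2(b). An exact MoE is a linear data structure: after storing $T$ linear measurements of a vector $y$, it evaluates $\langle y,f^*(x)\rangle$ by reading $W$ of them. Strong lower bounds for explicit problems in this model are a known obstacle in complexity theory [DGW19].

We also do not know the best exponent at constant $L$. Theorem 4.2 shows that Theorem 4.1 has the right threshold, but not that its exponent is optimal below that threshold.

## 6 Further related work

**Expressivity of sparse layers.** The closest lower bounds are [BA25, Theorem 3.3] and [BR25]. They concern rotationally invariant inputs and limit the number of expert configurations. Theorems 3.2(a) and 3.3 concern dictionary-sparse inputs and allow far more configurations than there are inputs. Approximation of Lipschitz functions by routing to local experts appears in [BDP+22, KSFL24], and Proposition 3.1 is in that spirit. Other recent bounds address router rank [WGB26], linear readout of sparse features [GKP26], and feature splitting in sparse autoencoders [DM26].

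**Sources of the techniques.** Reed–Solomon set systems with small intersections go back to [KS64]. Lemma A.2(a) follows the spectral approach to lower bounds with bounded coefficients [Lok01], and Lemma A.2(b) is a cell-sampling argument [Sie04, Lar12]. Lemma A.3 is a standard use of sign-pattern counting. Lemma B.1 is a vector-valued, bias-free relative of Eckstein's density theorem [Eck20], and uses the spherical-harmonic description of ReLU networks found in [Bac17]. Lemma D.1 builds on the mean estimator of [KO23] and the polynomial method of [BBC+01].

## Appendix A: Families of vectors that MoEs cannot fit

Let $\Theta$ be a finite set, and let expectations over $\theta\in\Theta$ be uniform. Suppose a student is evaluated on inputs $x_\theta$. Write $U_j$ for the output subspace of expert $j$, and $P_\theta$ for the projection onto the sum of the subspaces of the experts active at $x_\theta$. Since $f_{\rm MoE}(x_\theta)$ lies in that sum, every vector $y$ satisfies
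$$\|y-f_{\rm MoE}(x_\theta)\|^2\ge\|y\|^2-\|P_\theta y\|^2.\tag{2}$$

For an integer $\tau\ge1$, call a family $(\Psi_\theta)_{\theta\in\Theta}$ *$\tau$-spread* if $\|\sum_\theta\alpha_\theta\Psi_\theta\|^2\le2\|\alpha\|^2$ for every $\tau$-sparse $\alpha$. We use the following form of the restricted isometry property.

**Proposition A.1 ([RV08]; [FR13, Theorem 12.31]).** Let $(\psi_\theta)_{\theta\in\Theta}$ be orthonormal $\pm1$-valued functions on a probability space, and let $\omega_1,\dots,\omega_N$ be independent samples. Suppose $N\ge C\tau\log^4|\Theta|$, for a universal constant $C$. Then the vectors $N^{-1/2}(\psi_\theta(\omega_\ell))_{\ell\le N}$ are $\tau$-spread with probability at least $1-|\Theta|^{-\log^3|\Theta|}$.

**Lemma A.2.** Fix $r\ge2$. Let $(\Psi_\theta)$ be $\tau$-spread, with $\tau=\Omega(d/\log^4d)$ and $|\Theta|=\Omega(m^r)$.

**(a)** Every student satisfies
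$$\big|\mathbb E\langle\Psi_\theta,f_{\rm MoE}(x_\theta)\rangle\big|\le\Delta:=\sqrt{2\mathcal E\,(T/|\Theta|+W/\tau)}.$$

**(b)** If $W\le d/\log^6d$ and $(T\log^6d/d)^K\le m^r/d$, then $\mathbb E\|P_\theta\Psi_\theta\|^2=O(1/\log d)$.

*Proof.* Any $\tau$ of the vectors form a matrix of squared norm at most 2. Their projections onto a subspace $U$ therefore have total squared length at most $2\dim U$. Splitting an arbitrary $\Theta'\subseteq\Theta$ into groups of size at most $\tau$ gives
$$\sum_{\theta\in\Theta'}\|P_U\Psi_\theta\|^2\le2\dim U\,\Big(1+\frac{|\Theta'|}\tau\Big).\tag{3}$$

(a) Let $\Theta_j$ be the set on which expert $j$ is active, so that $\sum_j|\Theta_j|\le K|\Theta|$. By Cauchy–Schwarz and (3),
$$\big|\mathbb E\langle\Psi_\theta,f_{\rm MoE}(x_\theta)\rangle\big|^2\le\frac{\mathcal E}{|\Theta|}\sum_j\sum_{\theta\in\Theta_j}\|P_{U_j}\Psi_\theta\|^2\le\frac{2w\mathcal E}{|\Theta|}\Big(M+\frac{K|\Theta|}\tau\Big).$$

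(b) Enlarge every active set to size exactly $K$, which can only increase $\|P_\theta\Psi_\theta\|$. Put $u=\min\{M,\lfloor d/(w\log^5d)\rfloor\}$, so that $u\ge K$. Choose a uniformly random set of $u$ experts. It contains the active set of any given $\theta$ with probability $\pi=\binom uK/\binom MK$.

If $u=M$, then $\pi=1$. Otherwise, for large $d$,
$$1/\pi\le(eM/u)^K\le(T\log^6d/d)^K.$$
In both cases $1/\pi\le m^r/d$.

Apply (3) with $U$ the sum of the chosen subspaces, and $\Theta'$ the set of inputs whose active experts were all chosen. Averaging over the choice gives
$$\pi\sum_\theta\|P_\theta\Psi_\theta\|^2\le2uw\Big(1+\frac{\pi|\Theta|}\tau\Big).$$
Divide by $\pi|\Theta|=\Omega(d)$ and use $uw\le d/\log^5d$. ∎

For independent random vectors, no restriction on the student's weights is needed.

**Lemma A.3.** Let $d\le|\Theta|\le d^{O(1)}$, and let the $\Psi_\theta$ be independent and uniform in $\{\pm d^{-1/2}\}^d$. With probability $1-o(1)$, all students satisfy
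$$\mathbb E\|P_\theta\Psi_\theta\|^2\le C\log d\,(T/|\Theta|+W/d).$$

*Proof.* Write $n=|\Theta|$. We may assume $1\le T\le n$ and $1\le W\le d$, since otherwise the bound is trivial. Fix such $T,W$, and put $p=Td+nW$.

Consider $n\times d$ arrays $F$ with entries in $[-1,1]$ whose rows each combine $W$ vectors from a common list of $T$. There are at most $T^{nW}$ choices of indices. For each choice, the entries of $F$ are quadratic polynomials in $p$ real variables.

Round the entries toward zero to multiples of $d^{-2}$. The rounded array $\widetilde F$ is determined by the signs of $R=nd(2d^2+1)\ge p$ quadratic polynomials. By Warren's theorem, in the form that allows zero signs [War68, GJ95], these have at most $(16eR/p)^p$ sign patterns. So there are $\exp(O(p\log d))$ possible rounded arrays.

Hoeffding's inequality and a union bound, taken also over $T$ and $W$, show that with probability $1-o(1)$ all of them satisfy
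$$\sum_\theta\langle\Psi_\theta,\widetilde F_\theta\rangle\le\|\widetilde F\|_{\rm F}\sqrt{C'p\log d/d}.$$
Now take $F_\theta=P_\theta\Psi_\theta$. Since $\|\widetilde F\|_{\rm F}\le\|F\|_{\rm F}$,
$$\|F\|_{\rm F}^2=\sum_\theta\langle\Psi_\theta,F_\theta\rangle\le\|F\|_{\rm F}\sqrt{C'p\log d/d}+nd^{-3/2}.$$
Hence $\|F\|_{\rm F}^2\le C'p\log d/d+2nd^{-3/2}$. Dividing by $n$ proves the lemma. ∎

## Appendix B: Interpolation by a 1-Lipschitz ReLU MLP

**Lemma B.1.** Let $z_1,\dots,z_n\in\mathbb R^b$ be unit vectors, with $b\ge3$. Let $y_1,\dots,y_n\in\mathbb R^{b'}$ have common norm $\rho\le1$. Suppose that
$$|\langle z_i,z_j\rangle|-\langle y_i,y_j\rangle\le1-\rho^2\qquad\text{for all } i\ne j.$$
Then for every $\eta>0$ there is a 1-Lipschitz ReLU MLP $h$ with $\|h(z_i)-y_i\|\le\eta$ for all $i$.

*Proof.* **Step 1: extension.** For $i\ne j$ and real $t,t'$,
$$\|tz_i-t'z_j\|^2-\big\||t|y_i-|t'|y_j\big\|^2\ge2|tt'|\big(1-\rho^2-|\langle z_i,z_j\rangle|+\langle y_i,y_j\rangle\big)\ge0.$$
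The left side is also nonnegative for $i=j$. So $tz_i\mapsto|t|y_i$ is a well-defined 1-Lipschitz map on a union of lines. By Kirszbraun's theorem, it extends to a 1-Lipschitz map $G:\mathbb R^b\to\mathbb R^{b'}$. Replacing $G$ by its even part, we may assume that $G$ is even.

**Step 2: homogeneity.** The maps $G_R(z)=R^{-1}\int_0^Re^{-u}G(e^uz)\,du$ are even and 1-Lipschitz, vanish at 0, and send $z_i$ to $y_i$. They satisfy $\|e^{-v}G_R(e^vz)-G_R(z)\|\le2|v|\|z\|/R$ for every real $v$. By Arzelà–Ascoli, a subsequence converges as $R\to\infty$. The limit $H$ has the same properties and is positively homogeneous.

**Step 3: an integral of neurons.** Let $\kappa(O)\propto(b+\operatorname{tr}O)^j$ be a probability density with respect to Haar measure on $SO(b)$, and set
$$\bar H(z)=\int H(Oz)\,\kappa(O)\,dO.$$
This map is even, positively homogeneous and 1-Lipschitz. As $j\to\infty$, the density concentrates at the identity. We fix $j$ so that $\|\bar H-H\|\le\eta/3$ on the unit sphere.

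By invariance of Haar measure, $\bar H(O'z)=\int H(Oz)\kappa(OO'^\top)\,dO$, which is a polynomial of degree at most $j$ in $O'$. The rotations of $\bar H$ therefore span a finite-dimensional space. It follows that, on the sphere, each coordinate of $\bar H$ is a finite sum of spherical harmonics, all of even degree.

Let $\omega$ be uniform on the sphere. The cosine transform $a\mapsto\mathbb E_\omega\,a(\omega)|\langle\omega,\cdot\rangle|$ multiplies each harmonic of even degree by a nonzero scalar [Gro96, Section 3.4]. So there is a bounded function $a$ such that
$$\bar H(z)=\mathbb E_\omega\,a(\omega)\,|\langle\omega,z\rangle|\qquad\text{for all }z\in\mathbb R^b.$$

**Step 4: finitely many neurons.** Partition the sphere into finitely many cells of diameter at most $\zeta$. Let $\hat\omega$ be a fixed representative of the cell containing $\omega$, and put $h_0(z)=\mathbb E_\omega\,a(\omega)|\langle\hat\omega,z\rangle|$. This is a ReLU MLP, since $|t|=\mathrm{ReLU}(t)+\mathrm{ReLU}(-t)$. For almost every $z$, the Jacobian of $h_0-\bar H$ is
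$$\mathbb E_\omega\,a(\omega)\big(\hat\omega\operatorname{sign}\langle\hat\omega,z\rangle-\omega\operatorname{sign}\langle\omega,z\rangle\big)^\top.$$
The two signs can differ only if $|\langle\omega,z\rangle|\le\zeta\|z\|$, which has probability $O_b(\zeta)$. For small $\zeta$, the map $h_0-\bar H$ is therefore $(\eta/3)$-Lipschitz, and it vanishes at 0. The MLP $h=h_0/(1+\eta/3)$ is 1-Lipschitz and is within $\eta$ of $H$ on the unit sphere. ∎

## Appendix C: Proofs of the lower bounds

### C.1 Proof of Theorem 3.2

Put $r=s+1$, $\rho=\sqrt{1-s/k}$ and $\eta=\delta/11$. Let $q$ be the smallest power of two exceeding $k$. Choose distinct $\alpha_1,\dots,\alpha_k\in\mathbb F_q$, and let $a_i=(1,\alpha_i,\dots,\alpha_i^s)^\top$. A nonzero polynomial of degree at most $s$ has at most $s$ roots, so
$$\text{a nonzero matrix with $r$ columns annihilates at most $s$ of the } a_i.\tag{4}$$
Fix an integer $t$ with $q^{r-t}\le\eta^2$, and put $Q=q^t$.

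**One block.** Let $(p_y)_{y\in\mathbb F_q^t}$ be unit vectors in $\mathbb R^Q$ forming a regular simplex, with pairwise inner products $-1/(Q-1)$. For $Y\in\mathbb F_q^{t\times r}$, define the unit vector
$$z_Y=k^{-1/2}\sum_{i=1}^ke_i\otimes p_{Ya_i}\in\mathbb R^{kQ}.$$
For $Y\ne Y'$, (4) gives $-1/(Q-1)\le\langle z_Y,z_{Y'}\rangle\le s/k$. Since $Q>k$, we have $|\langle z_Y,z_{Y'}\rangle|\le1-\rho^2$.

For $\xi\in\mathbb F_q^{t\times r}$, let $\chi_\xi(Y)=(-1)^{\operatorname{Tr}\langle\xi,Y\rangle}$. Here $\langle\cdot,\cdot\rangle$ is the entrywise bilinear form and $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ is the field trace. The vectors $E_Y=Q^{-r/2}(\chi_\xi(Y))_\xi\in\mathbb R^{Q^r}$ are orthonormal. Lemma B.1 gives a 1-Lipschitz ReLU MLP $h$, independent of $d$ and $m$, with
$$\|h(z_Y)-\rho E_Y\|\le\eta\qquad\text{for all }Y.\tag{5}$$

**The teacher.** Let $b_0$ be the largest of the input dimension, output dimension and width of $h$. Put $N=\lfloor d/b_0\rfloor$ and
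$$f^*(x_1,\dots,x_N)=(h(x_1),\dots,h(x_N)).$$
We pad inputs and outputs to dimension $d$ with unused coordinates. Then $f^*$ is a 1-Lipschitz ReLU MLP of width at most $d$.

**The dictionary.** Let $n$ be the largest integer with $kq^n\le m$. Draw $\omega_1,\dots,\omega_N\in\mathbb F_q^{t\times n}$ independently and uniformly. For $i\in[k]$ and $u\in\mathbb F_q^n$, define the unit vector
$$v_{i,u}=N^{-1/2}\big(e_i\otimes p_{\omega_\ell u}\big)_{\ell\le N}.$$
Vectors with different $i$ are orthogonal. For $u\ne u'$, we have $\omega_\ell u=\omega_\ell u'$ with probability $1/Q$. So $\langle v_{i,u},v_{i,u'}\rangle$ is an average of $N$ independent mean-zero variables in $[-1,1]$.

By Hoeffding's inequality, with probability $1-o(1)$ all inner products between distinct dictionary vectors have magnitude at most some $\mu=O(\sqrt{\log d/d})$. By Gershgorin's theorem, we may then take $\gamma=k\mu$.

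**The distribution.** Let $\Theta=\mathbb F_q^{n\times r}$, so that $(m/kq)^r\le|\Theta|\le m^r$. Let $D$ be the law of
$$x_\theta=k^{-1/2}\sum_{i=1}^kv_{i,\theta a_i}=N^{-1/2}\big(z_{\omega_\ell\theta}\big)_{\ell\le N}$$
for uniform $\theta$. These are unit vectors, so $D$ is admissible. By homogeneity, $f^*(x_\theta)=N^{-1/2}(h(z_{\omega_\ell\theta}))_{\ell\le N}$.

**The outputs are close to a spread family.** Let $\Xi$ be the set of $\xi\in\mathbb F_q^{t\times r}$ of rank $r$. By a union bound over kernel vectors, the complement of $\Xi$ has density at most $q^{r-t}\le\eta^2$. Let $E'_Y$ be $E_Y$ with the coordinates outside $\Xi$ set to zero, and put
$$\Psi_\theta=N^{-1/2}\big(E'_{\omega_\ell\theta}\big)_{\ell\le N}.$$
By (5), for every $\theta$,
$$\|f^*(x_\theta)-\rho\Psi_\theta\|\le2\eta,\qquad\|f^*(x_\theta)\|^2\ge\rho^2-2\eta.\tag{6}$$

Fix $\xi\in\Xi$. We have $\langle\xi,\omega\theta\rangle=\langle\xi\theta^\top,\omega\rangle$, and $\theta\mapsto\xi\theta^\top$ is injective because $\xi$ has rank $r$. The functions $\omega\mapsto\chi_\xi(\omega\theta)$, for $\theta\in\Theta$, are thus distinct characters, and so are orthonormal.

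Apply Proposition A.1 to each of the constantly many $\xi\in\Xi$. With probability $1-o(1)$ and for some $\tau=\Omega(d/\log^4d)$, every $\tau$-sparse real vector $c$ satisfies
$$\Big\|\sum_\theta c_\theta\Psi_\theta\Big\|^2=Q^{-r}\sum_{\xi\in\Xi}\frac1N\sum_{\ell=1}^N\Big(\sum_\theta c_\theta\chi_\xi(\omega_\ell\theta)\Big)^2\le2\|c\|^2.$$
Fix $\omega_1,\dots,\omega_N$ for which both this inequality and the bound $\mu$ hold.

**Conclusion.** Write $F=f_{\rm MoE}(x_\theta)$. By (6),
$$\|f^*(x_\theta)-F\|^2\ge\rho^2-2\eta-2\rho\langle\Psi_\theta,F\rangle-4\eta\|F\|+\|F\|^2\ge\rho^2-6\eta-2\rho\langle\Psi_\theta,F\rangle.$$
By Lemma A.2(a), the error is at least $\rho^2-6\eta-2\Delta$. This proves (a).

By (2) and (6), the error is also at least
$$\rho^2-2\eta-8\eta^2-2\,\mathbb E\|P_\theta\Psi_\theta\|^2.$$
Under the hypotheses of (b), Lemma A.2(b) makes this at least $\rho^2-10\eta-O(1/\log d)$. This proves (b). ∎

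### C.2 Proof of Theorem 3.3

Keep the inputs $x_\theta$ and the value of $\eta$. By (4), $|\langle x_\theta,x_{\theta'}\rangle|\le s/k+\mu$ for $\theta\ne\theta'$.

Choose new vectors $\Psi_\theta\in\{\pm d^{-1/2}\}^d$ that satisfy Lemma A.3 and have pairwise inner products of magnitude at most $\mu'=O(\sqrt{\log d/d})$. A random choice has both properties with probability $1-o(1)$.

Put $\rho_1^2=1-s/k-\mu-\mu'$. Lemma B.1 applies to the inputs $x_\theta$ and the targets $\rho_1\Psi_\theta$. It gives a 1-Lipschitz ReLU MLP with $\|f^*(x_\theta)-\rho_1\Psi_\theta\|\le\eta$ for all $\theta$. By (2), every student has error at least
$$\rho_1^2-2\eta-2\eta^2-2\,\mathbb E\|P_\theta\Psi_\theta\|^2.$$
Lemma A.3 completes the proof. ∎

### C.3 Proof of Theorem 4.2

Let $n$ be the largest integer with $k2^n\le m$. Draw $\omega_{\ell,i}\in\mathbb F_2^n$ independently and uniformly, for $\ell\in[d]$ and $i\in[k]$. For nonzero $u\in\mathbb F_2^n$, put
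$$v_{i,u}=d^{-1/2}\big((-1)^{\langle\omega_{\ell,i},u\rangle}\big)_{\ell\le d}.$$
Distinct pairs $(i,u)$ give distinct characters of $(\mathbb F_2^n)^k$. As before, we may take $\gamma=O(\sqrt{\log d/d})$ with probability $1-o(1)$.

For $\theta\in\Theta=(\mathbb F_2^n\setminus\{0\})^k$, let $x_\theta=(2k)^{-1/2}\sum_iv_{i,\theta_i}$. These points lie in the unit ball, and $|\Theta|=\Omega(m^k)$. Let $D$ be the law of $x_\theta$ for uniform $\theta$.

Take $A=d^{-1/2}I$ and $B=\frac\pi2\sqrt{2kd}\,I$, so that $\|A\|\|B\|\le3\sqrt k$. For odd $k$ and $z\in\{\pm1\}^k$, we have $\sin(\frac\pi2\sum_iz_i)=(-1)^{(k-1)/2}\prod_iz_i$. Therefore
$$\Psi_\theta:=f^*(x_\theta)=(-1)^{(k-1)/2}\,d^{-1/2}\big((-1)^{\sum_i\langle\omega_{\ell,i},\theta_i\rangle}\big)_{\ell\le d}.$$
These unit vectors are samples of distinct characters. By Proposition A.1, they are $\Omega(d/\log^4d)$-spread with probability $1-o(1)$.

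Lemma A.2(a) with $r=k$ gives error at least $1-2\Delta$, which is the first claim. If $M=m$, $K=k$ and $w\le d^{1-1/k}/\log^6d$, then the hypotheses of Lemma A.2(b) hold for large $d$. Together with (2), this gives the second claim. ∎

## Appendix D: Proof of Theorem 4.1

### D.1 Results on quantum queries

We use three published facts about algorithms with quantum query access to a list $y\in\mathbb R^k$ of finitely encoded numbers.

1. **Mean estimation [KO23, Theorem 1.1].** With $O(n)$ queries, one can estimate the mean of the list to within its standard deviation divided by $n$, with probability at least $2/3$. No bound on the standard deviation is needed in advance. Taking medians, for $0<\lambda\le\sqrt k$ one can estimate $\sum_iy_i$ to within $\lambda\|y\|$, with failure probability $p\le1/3$, using $O(\lambda^{-1}\sqrt k\log(1/p))$ queries.

2. **Maximum finding [DH96].** With $O(\sqrt k)$ queries, one can output an index that maximizes $|y_i|$ with probability at least $1/2$.

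3. **The polynomial method [BBC+01].** Each output probability of an algorithm making at most $R$ queries is a sum of functions that each depend on at most $2R$ entries of the list. Indeed, each query adds at most one entry to each term of an amplitude.

### D.2 Approximating one neuron

Say that a function has *order $s$* if it is a sum of functions that each depend on at most $s$ coordinates.

**Lemma D.1.** Let $\sigma$ be 1-Lipschitz, let $Z\subset\mathbb R$ be finite, and let $0<\epsilon\le1$. There is a function $F:Z^k\to\mathbb R$ of order $O(\sqrt k(\epsilon^{-1}+\log k))$ such that
$$\Big|F(z)-\sigma\Big(\sum_iz_i\Big)\Big|\le\epsilon\|z\|\qquad\text{for all }z\in Z^k.$$

*Proof.* It suffices to obtain the bound $22\epsilon\|z\|$ and then rescale $\epsilon$. We may assume $\epsilon\ge k^{-1/2}$, since every function has order $k$. We may also assume that $Z$ consists of dyadic rationals. The general case follows by perturbing $Z$ and taking a subsequential limit, because the functions of a given order form a closed subspace of a finite-dimensional space.

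Write $S=\sum_iz_i$. We give an algorithm that makes $O(\sqrt k(\epsilon^{-1}+\log k))$ queries and whose output $X$ satisfies $\mathbb E|X-S|\le22\epsilon\|z\|$. Then $F(z)=\mathbb E\,\sigma(X)$ has the required accuracy, and it has the required order by Fact 3.

**Estimating the scale.** Run maximum finding $O(\log k)$ times, read the returned entries, and let $u$ be the largest magnitude seen. Always $u\le\|z\|_\infty$, with equality except with probability at most $k^{-2}$.

Next apply Fact 1 to the list $(z_i^2)_i$, whose norm is at most $\|z\|^2$. This gives an estimate $V$ with $|V-\|z\|^2|\le\|z\|^2/2$, except with probability at most $k^{-2}$. Put
$$\nu=\min\{\sqrt{2V_+},\ \sqrt k\,u\}.$$
Always $\nu\le\sqrt k\|z\|$. The event $\mathcal G=\{\|z\|\le\nu\le2\|z\|\}$ has probability at least $1-2k^{-2}$. This stage uses $O(\sqrt k\log k)$ queries.

**Estimating the sum.** Let $J=\lceil\log_2(\sqrt k/\epsilon)\rceil$. For $0\le j<J$, compute an estimate $S_j$ of $S$ with accuracy $2^j\epsilon\|z\|$ and failure probability at most $4^{-j-1}$. The total cost is
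$$O\Big(\sum_j(j+1)2^{-j}\sqrt k/\epsilon\Big)=O(\sqrt k/\epsilon).$$
Set $X_J=S_J=0$, which is always within $2^J\epsilon\|z\|$ of $S$. For $j=J-1,\dots,0$, let $X_j$ be the point nearest to $S_j$ in the interval of radius $3\cdot2^j\epsilon\nu$ around $X_{j+1}$. Output $X=X_0$.

**The expected error.** On $\mathcal G$, if $S_j,\dots,S_J$ are all accurate, then downward induction gives $X_j=S_j$. So if no estimate fails, then $|X-S|\le\epsilon\|z\|$. If $j$ is the largest index that fails, then
$$|X-S|\le2^{j+1}\epsilon\|z\|+\sum_{i\le j}3\cdot2^i\epsilon\nu\le14\cdot2^j\epsilon\|z\|.$$
Off $\mathcal G$, we still have $|X|\le3\cdot2^J\epsilon\nu\le6k\|z\|$, so $|X-S|\le7k\|z\|$. Therefore
$$\mathbb E|X-S|\le\Big(\epsilon+14\epsilon\sum_{j\ge0}2^j4^{-j-1}+\frac{14}k\Big)\|z\|\le22\epsilon\|z\|.\qquad∎$$

### D.3 Assembling the experts

For each input $x$, fix a representation (1), using the first valid support in lexicographic order. It has $\|c\|^2\le2$. Round each $c_i$ toward zero to a multiple $\tilde c_i$ of $\epsilon/(4\sqrt k)$, and put $u_i=\tilde c_iv_{j_i}$ and $\tilde x=\sum_iu_i$. Then $\|x-\tilde x\|\le\epsilon/3$. Each $u_i$ belongs to a fixed set $\mathcal U$ of at most $13m\sqrt k/\epsilon$ vectors, which includes 0.

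Let $b_\ell$ be the rows of $B$, and let $Z=\{\langle b_\ell,u\rangle:u\in\mathcal U,\ \ell\text{ a row index}\}$. Take $F$ from Lemma D.1 with accuracy $\epsilon/3$. It has order $s$ if the constant in Theorem 4.1 is large enough. Put $z^\ell=(\langle b_\ell,u_i\rangle)_{i\le k}$. Then
$$\sum_\ell\|z^\ell\|^2=\sum_i\|Bu_i\|^2\le2\|B\|^2.\tag{7}$$
Since $f^*$ is $L$-Lipschitz and $f^*(\tilde x)=A\big(\sigma(\sum_iz^\ell_i)\big)_\ell$, it follows that
$$\big\|f^*(x)-A\big(F(z^\ell)\big)_\ell\big\|\le\frac{\epsilon L}3+\frac{\sqrt2\,\epsilon L}3\le\epsilon L.$$

It remains to write $A(F(z^\ell))_\ell$ as an MoE. For $I\subseteq[k]$, let $z_I$ be $z$ with the entries outside $I$ set to zero. Möbius inversion gives
$$F(z)=\sum_{J\subseteq[k]}F_J(z),\qquad F_J(z)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}F(z_I).$$
Each $F_J$ depends only on the coordinates in $J$. It vanishes when $|J|>s$, because every summand of $F$ then ignores some coordinate of $J$.

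Let $K=\sum_{j\le s}\binom kj\le\min\{2^k,(k+1)^s\}$. Create one expert for each $J$ with $|J|\le s$ and each tuple $(u_i)_{i\in J}\in\mathcal U^J$. Its output is the vector $K\cdot A(F_J(z^\ell))_\ell$, which depends only on $J$ and that tuple. On input $x$, the hard gate activates the $K$ experts that match $(u_1,\dots,u_k)$. Their average is exactly $A(F(z^\ell))_\ell$. The number of experts is at most $K|\mathcal U|^s\le(26mk^{3/2}/\epsilon)^s$.

Finally, $\sigma(0)=0$ gives $|F(z)|\le2\sqrt k\|z\|$, and hence $|F_J(z)|\le2^{s+1}\sqrt k\|z\|$. By (7),
$$\mathcal E\le K\cdot4^{s+1}k\cdot2L^2\le k\,8^{k+1}L^2.\qquad∎$$
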